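# On the complexity of following the entropy-exponential penalty trajectories in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For every $\eta>0$ we construct a strictly feasible primal-dual pair of semidefinite programs on which Newton's method, applied to the exponential penalty function, has error at least $ck^{-2-\eta}$ after $k$ steps. This holds for every nonincreasing sequence of penalty parameters $\mu_k$ and all step lengths in $[0,1]$. We assume only that the method starts close to the dual central path at a small parameter, and that its matrix exponentials stay below $\exp(\mu_k^{-\delta})$ for a certain $\delta>0$. Thus the polynomial complexity of the logarithmic barrier fails for these methods on a single instance. For the exact proximal point method with the Kullback–Leibler distance, under the same restriction on its warm starts, we determine the best exponent: the rate $k^{-2}$ can be attained on every strictly feasible pair, and no larger exponent can be guaranteed.

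**Keywords** Exponential penalty · Central path · Newton's method · Generalized proximal point methods · Lower bounds · Semidefinite programming

## 1 Introduction

This paper asks how fast the central paths of the entropy and exponential penalties can be followed in semidefinite programming (SDP). Given $C\in S^n$, $b\in\mathbb R^m$ and a linear map $\mathcal A:S^n\to\mathbb R^m$, consider

$$(P)\quad \min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad (D)\quad \max\{b^Ty:\ S(y):=C-\mathcal A^*y\succeq0\}.$$

All programs below satisfy the usual conditions:

**(A1)** $\mathcal A$ is surjective;

**(A2)** $(P)$ and $(D)$ are strictly feasible.

We denote the common optimal value by $\mathrm{opt}$, and measure the quality of a dual point by

$$\mathrm{err}(y)=\max\{|b^Ty-\mathrm{opt}|,\ -\lambda_{\min}(S(y))\}.$$

The exponential penalty function

$$F_\mu(y)=-b^Ty+\mu\operatorname{tr}\mathrm e^{-S(y)/\mu},\qquad \mu>0,$$

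has a positive definite Hessian and a unique minimizer $y(\mu)$. The matrix $X(\mu)=\mathrm e^{-S(y(\mu))/\mu}$ minimizes $C\bullet X+\mu\operatorname{tr}(X\ln X-X)$ subject to $\mathcal AX=b$. These two curves are the dual and primal central paths. Ferreira, Oliveira and Silva [9] studied their convergence, following the work of Cominetti and San Martín [6] on linear programming. The penalty term in [9] has an extra factor $\mathrm e^{-1}$; our results pass to that normalization on dividing $b$ by $\mathrm e$.

The introduction of [9] compares this approach with interior point algorithms. Both produce smooth subproblems suited to Newton's method. However, the polynomial bounds for the logarithmic barrier rest on self-concordance, which the entropy lacks. This leaves open whether such a bound is false for the exponential penalty or merely unproved. The question has gained interest as entropic regularization has been proposed as a general method for SDP [4,13].

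Our first goal is to answer it for the *damped Newton methods*

$$y_{k+1}=y_k-\alpha_k\nabla^2F_{\mu_k}(y_k)^{-1}\nabla F_{\mu_k}(y_k),\qquad \alpha_k\in[0,1],\quad \mu_0\ge\mu_1\ge\dots>0. \tag{1}$$

This scheme includes short-step and long-step methods, with full steps or backtracking, and with any stopping rule for the subproblems. With the logarithmic barrier in place of the exponential, a method of this form started near the central path reaches accuracy $\varepsilon$ in $O(\sqrt n\ln(1/\varepsilon))$ steps [15]. We restrict the run only by the *no-overflow condition*

$$\big\|\mathrm e^{-S(y_k)/\mu_k}\big\|\le\exp(\mu_k^{-\delta}). \tag{2}$$

The matrix on the left is the method's estimate of a primal solution, so (2) is much weaker than boundedness of these estimates.

For each $\eta>0$ we construct one program, with rational data, and a number $\delta>0$ with the following property. Every sequence (1) that starts within $\mu_0^3$ of $y(\mu_0)$, with $\mu_0$ small, and satisfies (2) has $\mathrm{err}(y_k)\ge c(k+1)^{-2-\eta}$ (Theorem 2.1). Accuracy $\varepsilon$ therefore costs $\Omega(\varepsilon^{-1/(2+\eta)})$ Newton steps, which is exponential in the number of digits.

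Our second goal concerns the generalized proximal point method of Doljansky and Teboulle [7],

$$X_{k+1}=\operatorname{argmin}\{C\bullet X+\lambda_kD(X,X_k):\ \mathcal AX=b\},\qquad X_0=I, \tag{3}$$

where $D(X,Y)=\operatorname{tr}(X\ln X-X\ln Y+Y-X)$. Its dual form is the exponential multiplier method. Rapidly decreasing $\lambda_k$ make (3) converge as fast as one likes, but may spoil the previous multiplier as a starting point for the next subproblem. We prove that $\lambda_k=1/(k+1)$ gives error $O(k^{-2})$ with asymptotically exact warm starts on every program. On our example, every choice of parameters whose warm starts satisfy the analogue of (2) has error at least $ck^{-2-\eta}$ (Theorem 3.1).

Earlier fast rates for these methods need additional structure. Tseng and Bertsekas [17] obtained rates for the outer iteration on linear programs. Cominetti and Dussault [5] obtained superlinear convergence from extrapolation and Newton steps at nondegenerate solutions. Recently Laude [12] analyzed a proximal variant of the multiplier method, with parameters chosen to keep the warm starts in the region of quadratic convergence, and derived complexity bounds under metric subregularity.

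On the negative side, the lower bounds of Allamigeon et al. [1,2] for barrier methods concern families of growing dimension and iterates confined to a neighborhood of the path. Closer in spirit is Muramatsu's fixed SDP on which affine scaling fails [14]. We know of no earlier lower bound of the present kind for the exponential penalty.

It is classical that Newton's method can be slow in a narrow curved valley. The difficulty here is to keep the method inside such a valley for all small $\mu$, whatever parameters it chooses. Our program contains a disc constraint and two blocks that push in different directions against its boundary. They balance at a distance of order $\mu^\gamma$ from the solution, with $\gamma$ small. We show that the Newton iterates cannot leave the boundary circle or pass far beyond the point of balance, and that their steps along the circle have length at most about $\sqrt\mu$. The two blocks are chains of quadratic relations, of the type used by Sturm [16] to exhibit poor error bounds.

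Subsection 1.1 fixes notation. Section 2 contains the program and the bound for Newton's method, and Section 3 treats the proximal method. Section 4 discusses the scope of the results. A lemma on matrix functions is proved in the Appendix.

### 1.1 Notation and terminology

$S^n$ is the space of symmetric $n\times n$ matrices and $X\bullet Y=\operatorname{tr}XY$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

Section 2 has three parameters, chosen in this order: an integer $N$, a rational $\rho>0$ small in terms of $N$, and $\mu\le\bar\mu$, with $\bar\mu$ small in terms of $N$ and $\rho$. These smallness conditions are understood in all statements of that section.

We write $f\asymp g$ when $f/g$ lies between two positive constants. In Section 2 and the Appendix, the constants in $O(\cdot)$ and $\asymp$ depend only on $N$, while those in $\asymp_\rho$ may also depend on $\rho$. A term $o(1)$ tends to zero with $\mu$ for fixed $N$ and $\rho$, uniformly in all other variables. In particular, it is $O(\rho^2)$.

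## 2 The dual central path and damped Newton methods

In this section we define the program, describe its Newton directions, and find a region that the iterates cannot leave.

Let $N=2^l$ with $l\ge2$, and put

$$\theta=\frac1{N-1},\qquad \gamma=\frac N{(2N-1)^2},\qquad \delta=\frac1{8N^2},\qquad \beta=\lceil \mathrm e^{1+1/\rho}\rceil.$$

We shall use the elementary relations

$$\begin{gathered}(4N+\theta)\gamma=1+\theta,\qquad (4N-4)\gamma<1<(4N-3)\gamma,\qquad 4N\gamma<\tfrac43,\\ (1-\delta)(1+\theta/2)>1,\qquad (2N-2)\gamma\le\tfrac12-\delta.\end{gathered}\tag{4}$$

The dual variable is $y=(a,w_1,\dots,w_{l-1},p,q,z_1,\dots,z_{N-1},r_1,r_2)$, and we set $w_0=a$, $w_l=p$. Let $M_1$ and $M_2$ be the symmetric matrices, indexed by $0,\dots,l$ and $0,\dots,N$ respectively, whose only nonzero entries on or above the diagonal are

$$(M_1)_{0i}=w_{i-1},\qquad (M_1)_{ii}=w_i\qquad(1\le i\le l),$$

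$$(M_2)_{00}=1,\qquad (M_2)_{01}=\rho q,\qquad (M_2)_{ii}=(M_2)_{i-1,i+1}=z_i\qquad(1\le i\le N-1).$$

The program is given by

$$b^Ty=\beta a-r_1-r_2,\qquad S(y)=\operatorname{diag}\left(-a,\ r_1I+M_1,\ r_2I+M_2,\ \begin{pmatrix}q&p\\p&2-q\end{pmatrix}\right). \tag{5}$$

**Proposition 2.1** *Program (5) satisfies A1 and A2. Its optimal value is $0$, and $y=0$ is its only dual solution.*

*Proof* The matrix $S(y)$ determines $y$, which gives A1. A point with $a=-1$, $p=0$, $q=1$ and large $r_1,r_2$ is strictly feasible.

Each $M_j$ has a zero diagonal entry, so feasibility implies $a\le0$ and $r_j\ge0$. Hence $y=0$ is optimal, and every solution has $a=r_1=r_2=0$. In a positive semidefinite matrix, a zero diagonal entry forces a zero row. This gives $w_1=\dots=w_{l-1}=0$, and then successively $z_{N-1}=\dots=z_1=0$, $q=0$ and $p=0$.

If $(P)$ were not strictly feasible, separating $b$ from the open convex cone $\{\mathcal AX:X\succ0\}$ would give $y\neq0$ with $\mathcal A^*y\preceq0$ and $b^Ty\ge0$. Since $C=S(0)\succeq0$, this would be a second dual solution. □

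For $j=1,2$ define

$$\Lambda_j=-\lambda_{\min}(M_j),\qquad G_j=\mu\ln\operatorname{tr}\mathrm e^{-M_j/\mu},\qquad \Delta_j=\Lambda_j-r_j,\qquad x_j=\mathrm e^{(G_j-r_j)/\mu}.$$

The function $\Lambda_j$ is convex, and $0\le\Lambda_j\le G_j$. Also put

$$v=(p,1-q),\qquad \sigma=\|v\|^2-1,\qquad \phi=p/\|v\|.$$

The last block of $S(y)$ has eigenvalues $1\pm\|v\|$, so it expresses that $v$ lies in the unit disc. We have

$$F_\mu(y)=-\beta a+\mu\mathrm e^{a/\mu}+\sum_{j=1}^2(r_j+\mu x_j)+2\mu\mathrm e^{-1/\mu}\cosh(\|v\|/\mu). \tag{6}$$

We call $a,p$ the *outer* variables of block 1 and $w_1,\dots,w_{l-1}$ its *inner* variables. Block 2 has the outer variable $q$ and the inner variables $z_i$. Given $a,p,q>0$, define $\tau=(a/(Np))^\theta$ and the reference values

$$w_i^*=2^{-i}a\,\tau^{1-2^i},\qquad z_i^*=\bar z_i(\rho q)^{2i},\qquad q^*=q,$$

where the constants $\bar z_i$ come from the next lemma. Note that $w_0^*=a$ and $w_l^*=p$. The natural sizes of $\Lambda_1$ and $\Lambda_2$ are

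$$E_1=a\tau,\qquad E_2=(\rho q)^{2N}.$$

With all these values frozen, we introduce *relative coordinates* $\xi$ by writing each variable $\zeta$ of block $j$ as $\zeta^*(1+\xi_\zeta)$. We shall work in the range

$$\mu\le a\le\mu^{1-\delta},\qquad \mu^\gamma/2\le p\le2,\qquad \mu^{2\gamma}/4\le q\le1. \tag{7}$$

There, by (4), $\tau=o(1)$, $E_j\ge\mu^{3/2}$, and all reference values are at least $\mu$.

**Lemma 2.1** *There are positive constants $\bar z_i,c_1,c_2$, closed cubes $Q_j$ centered at the origin, and smooth functions $g_j$ on $Q_j$, all depending only on $N$, with the following properties.*

(i) *The gradient of $g_j$ in the inner coordinates vanishes at $0$, and its Hessian in these coordinates is positive definite on $Q_j$. Near $0$, minimizing $g_j$ over the inner coordinates gives*

$$\bar g_1=c_1(1+\xi_a)^{1+\theta}(1+\xi_p)^{-\theta},\qquad \bar g_2=c_2(1+\xi_q)^{2N}.$$

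(ii) *If (7) holds, then $\Lambda_j$ is a smooth function of $\xi\in Q_j$, and*

$$\|\Lambda_j/E_j-g_j\|_{C^3(Q_j)}=O(\rho^2),\qquad \|G_j-\Lambda_j\|_{C^3(Q_j)}\le\mu^4.$$

*Proof* See the Appendix. □

**Definition 2.1** The set $\mathcal T(\mu)$ consists of the points $y$ satisfying the conditions below, with reference values computed from the outer variables of $y$.

- **(T1)** $a\ge\mu(\ln\beta-1)$, $p>0$ and $0<q\le1$.
- **(T2)** $\sigma\ge-a^{1-\delta}$ and $\phi\ge\mu^\gamma$.
- **(T3)** For $j=1,2$, the relative coordinates of block $j$ lie in $Q_j$, and $|\partial\Lambda_j/\partial\zeta|\le\rho E_j/\zeta^*$ for each of its inner variables $\zeta$.
- **(T4)** $-a^2\le\Delta_1\le a^{1+\theta/2}$ and $-a^2\le\Delta_2\le q^{2N-3/2}$.
- **(T5)** $S(y)\succeq-\mu^{1-\delta}I$.

Condition (T5) is the no-overflow condition (2). Conditions (T1)–(T4) remain true when $\mu$ is decreased.

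Let $y\in\mathcal T(\mu)$. By (T5), $a\le\mu^{1-\delta}$ and $\sigma\le3\mu^{1-\delta}$. Together with (T2), this gives

$$|\sigma|\le\mu^{1-2\delta},\qquad q(2-q)=p^2-\sigma=(1+o(1))p^2,\qquad q\asymp p^2\asymp\phi^2. \tag{8}$$

In particular (7) holds, and it follows that $\mathcal T(\mu)$ is closed. By (T3) and Lemma 2.1, the inner gradient of $g_j$ at $y$ is $O(\rho)$. Strong convexity then shows that the relative coordinates of $y$ are $O(\rho)$. Hence $G_j/E_j$ and its first two derivatives at $y$ differ by $O(\rho)$ from those of $g_j$ at $0$. Finally, (T4) and (4) give

$$x_1=1+o(1),\qquad x_2\ge1-o(1).$$

We now reduce the Newton system at $y$ to two equations. Let $d$ be the Newton direction of $F_\mu$. Write $h_\zeta=d_\zeta/\zeta^*$ for its relative components, and $h^j$ for the vector of those belonging to block $j$. By (6), the equation for $r_j$ is

$$G_j'(y)d-d_{r_j}=-\mu(1-1/x_j). \tag{9}$$

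Given (9), the term $r_j+\mu x_j$ contributes $\nabla G_j+x_j\nabla^2G_j\,h^j$ to the other equations, in relative coordinates. The inner variables occur in no other term, so

$$(\nabla G_j+x_j\nabla^2G_j\,h^j)_{\rm in}=0,\qquad \|h^j_{\rm in}\|=O(\rho/x_j+\|h^j_{\rm out}\|). \tag{10}$$

After eliminating $h^j_{\rm in}$, the contribution to the outer equations is

$$E_j\Big([\nabla\bar g_j(0)+O(\rho)]+x_j[\nabla^2\bar g_j(0)+O(\rho)]\,h^j_{\rm out}\Big),$$

where the brackets do not depend on $d$. We have $E_1/a=\tau=o(1)$, $a/\mu\ge1/\rho$ and $\beta\mathrm e^{-a/\mu}\le\mathrm e$. The equation for $a$ therefore gives

$$d_a/\mu=\beta\mathrm e^{-a/\mu}-1+o(1)+o(1)h_p,\qquad h_a=O(\rho)+o(1)h_p. \tag{11}$$

As a function of $v$, the last term of (6) has gradient $\kappa v$ and Hessian $\kappa(I+vv^T/\ell)$, where

$$\kappa=\frac{2\mathrm e^{-1/\mu}\sinh(\|v\|/\mu)}{\|v\|},\qquad \ell=\frac{\|v\|^2}{(\|v\|/\mu)\coth(\|v\|/\mu)-1}=(1+o(1))\mu.$$

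Put $\dot v=(d_p,-d_q)$ and $\nu=\kappa(1+v^T\dot v/\ell)$. On substituting (11), the two remaining equations become

$$\nu v_j+\kappa\dot v_j=P_j-K_j\dot v_j,\qquad j=1,2, \tag{12}$$

with the positive coefficients

$$\begin{aligned}P_1&=(c_1\theta+O(\rho))E_1/p, & K_1&=(c_1\theta(1+\theta)+O(\rho))E_1/p^2,\\ P_2&=(2Nc_2+O(\rho))E_2/q, & K_2&=x_2\,(2N(2N-1)c_2+O(\rho))E_2/q^2.\end{aligned}$$

The next lemma shows that the Newton direction barely enters the disc and points outward at deep points. It also shows that the direction turns away from the solution when $\phi$ is too small.

**Lemma 2.2** *For $y\in\mathcal T(\mu)$ the following statements hold:*

(i) $v^T\dot v\ge-2\mu$, $\ h_p\le1$ *and* $h_q\ge-1/((2N-\frac54)x_2)$;

(ii) $|h_p|+|h_q|=O(1)$ *and* $h_a=O(\rho)$; *if $q\ge\frac12$, then* $q+d_q\le1$;

(iii) *if $\sigma\le-\mu^{1-\delta}/2$, then* $v^T\dot v\ge p^2/2$;

(iv) *if $\phi\le2\mu^\gamma$, then* $v_2\dot v_1-v_1\dot v_2>0$.

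*Proof* By (12), $\dot v_j=(P_j-\nu v_j)/(K_j+\kappa)$, where $v_1>0$ and $v_2\ge0$. If $\nu\le0$, both $\dot v_j$ are positive, and the definition of $\nu$ gives $\nu>\kappa$, a contradiction. So $\nu>0$. It follows that $v^T\dot v>-\ell$ and $\dot v_j\le P_j/K_j$, which proves (i).

The first inequality in (i) reads $p^2h_p-(1-q)qh_q\ge-2\mu$. With the other two and (8), it gives $h_p=O(1)$, and also $h_q=O(1)$ when $q\le\frac12$.

Suppose $q\ge\frac12$ and $\dot v_2<0$. Then $\nu\ge\nu v_2>P_2>P_1/v_1$, because $P_2\asymp_\rho1$ and $P_1/v_1=o(1)$. Hence $\dot v_1<0$ as well, so $\nu<\kappa$ and $\dot v_2\ge-\nu v_2/\kappa\ge-v_2$. Thus $d_q\le1-q$, an inequality that is trivial when $\dot v_2\ge0$. Together with (i) and (11), this proves (ii).

In case (iii), $\kappa\le2\exp(-\mu^{-\delta}/4)$, and $\nu=O(\kappa/\mu)$ by (ii). Since $P_j,K_j\ge\mu^2$, we get $\dot v_j=(1+o(1))P_j/K_j$. Hence $\dot v_2>0$ and $\dot v_1\ge p/2$.

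In case (iv), (4) and (T4) give $\Delta_2=o(\mu)$, so $x_2=1+o(1)$. Also by (4),

$$E_2/E_1=O(\rho^{2N}p^{4N+\theta}a^{-1-\theta})=O(\rho).$$

Eliminating $\nu$ from (12) yields

$$\kappa(v_2\dot v_1-v_1\dot v_2)=v_2(P_1-K_1\dot v_1)-v_1(P_2-K_2\dot v_2).$$

Suppose the left side is nonpositive. Then $h_p\le\dot v_2/v_2=o(1)$, so the first term on the right is at least $P_1/2\asymp E_1/p$. By (ii), the second is $O(pE_2/q)=O(\rho E_1/p)$. The right side is then positive, a contradiction. □

**Proposition 2.2** *Let $y\in\mathcal T(\mu)$ and $\alpha\in[0,1]$. If $y^+=y+\alpha d$ satisfies* (T5), *then $y^+\in\mathcal T(\mu)$ and $|\phi^+-\phi|\le4\mu^{1/2-\delta}$.*

*Proof* A superscript $+$ denotes a value at $y^+$. We start from the identity

$$\sigma^+=\sigma+2\alpha v^T\dot v+\|v^+-v\|^2. \tag{13}$$

Since $\sigma^+\le3\mu^{1-\delta}$, (8) and Lemma 2.2(i) give $\|v^+-v\|\le2\mu^{1/2-\delta}$. This proves the bound on $\phi^+-\phi$, and shows that

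$$\alpha h_p=o(1),\qquad \alpha h_q=o(1). \tag{14}$$

*Condition* (T1). By (14) and Lemma 2.2(ii), $p^+>0$ and $0<q^+\le1$. The inequality $t+\beta\mathrm e^{-t}-1\ge\ln\beta$ holds for every real $t$, so (11) gives $a+d_a\ge\mu(\ln\beta-1)$. The same bound holds for $a^+$, which lies between $a$ and $a+d_a$.

*Condition* (T2). If $\sigma>-\mu^{1-\delta}/2$, then (13) gives $\sigma^+\ge-\mu^{1-\delta}\ge-(a^+)^{1-\delta}$. Otherwise Lemma 2.2(iii), with $p^2\ge a^{1-\delta}$ and $h_a=O(\rho)$, gives

$$\sigma^+\ge-a^{1-\delta}+\alpha p^2\ge-(1-\alpha)a^{1-\delta}\ge-(a^+)^{1-\delta}.$$

If $\phi\le2\mu^\gamma$, then $\phi^+\ge\phi$ by Lemma 2.2(iv). Otherwise $\phi^+\ge2\mu^\gamma-4\mu^{1/2-\delta}\ge\mu^\gamma$.

*Conditions* (T3) *and* (T4). Put

$$s_j=\alpha/x_j\le1+o(1),\qquad \omega_1=\alpha,\qquad \omega_2=s_2+\alpha|h_q|.$$

Then $s_j=O(\omega_j)$ and $\omega_j=O(\alpha)$. By (10) and Lemma 2.2(ii),

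$$\alpha\|h^1\|=O(\rho\alpha+\alpha|h_p|),\qquad \alpha\|h^2\|=O(\rho s_2+\alpha|h_q|).$$

With (14), this yields

$$\alpha\|h^j\|=O(\rho),\qquad \alpha\|h^j\|=O(\omega_j),\qquad \alpha^2\|h^j\|^2=O(\rho^2\omega_j).$$

So the whole step stays in the cube $Q_j$ attached to $y$. The reference values change by factors $1+O(\rho)$, and hence the first part of (T3) holds at $y^+$.

Apply Taylor's formula in relative coordinates, using (10) and Lemma 2.1(ii). For each inner variable $\zeta$ we obtain

$$\frac{\partial\Lambda_j}{\partial\zeta}(y^+)=(1-s_j)\frac{\partial\Lambda_j}{\partial\zeta}(y)+O(\rho^2\omega_j)\frac{E_j}{\zeta^*}. \tag{15}$$

In the same way, (9) and the convexity of $\Lambda_j$ give

$$\Delta_j^+=\Delta_j-\alpha\mu(1-1/x_j)+O(\mu^4\omega_j)+R_j,\qquad 0\le R_j=O(\rho^2\omega_jE_j).$$

Now $(\ln x)/x\le1-1/x\le\ln x$ for $x>0$, and $\Delta_j\le\mu\ln x_j\le\Delta_j+\mu^4$. Therefore

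$$(1-\alpha)\Delta_j-O(\alpha\mu^4)\le\Delta_j^+\le(1-s_j)\Delta_j+O(\rho^2\omega_jE_j). \tag{16}$$

The left side is at least $-(1-\alpha/2)a^2\ge-(a^+)^2$. This proves the lower bounds in (T4).

Each remaining inequality has the form $V\le U$, where $V$ is $|\partial\Lambda_j/\partial\zeta|$ or $\Delta_j$, and $U$ is a monomial in the outer variables. In (T4) we have $a^2\le E_j\le U$. Also $|1-s_j|\le1-s_j+o(1)s_j$. Thus (15) and (16) give, in every case,

$$V^+/U\le1-s_j+O(\rho\omega_j). \tag{17}$$

It remains to check that $U^+/U$ is at least the right side of (17).

For $j=1$, $U$ is either $a^{1+\theta/2}$ or $\rho E_1/w_i^*=\rho2^i\tau^{2^i}$ with $i\le l-1$. Its exponent in $p$ lies in $[-\frac23,0]$, because $2^i\theta\le N/(2N-2)\le\frac23$. Since $h_p\le1$ and $h_a=O(\rho)$,

$$U^+/U\ge1-(\tfrac23+O(\rho))\alpha.$$

This suffices, as $s_1=(1+o(1))\alpha$.

For $j=2$, $U$ is a multiple of $q^\chi$ with $2\le\chi\le2N-\frac32$, so $U^+/U\ge1+\chi\alpha h_q$. If $h_q\ge0$, this is at least the right side of (17). If $h_q<0$, Lemma 2.2(i) gives $\omega_2\le2s_2$ and

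$$U^+/U\ge1-\frac{2N-3/2}{2N-5/4}\,s_2.$$

This again suffices, because $\rho$ is small in terms of $N$. □

The invariance of $\mathcal T(\mu)$ also locates the central path.

**Proposition 2.3** *The set $\mathcal T(\mu)$ contains the ball of radius $\mu^3$ about $y(\mu)$. At $y(\mu)$,*

$$p\asymp_\rho\mu^\gamma,\qquad \ln\beta-a/\mu\asymp_\rho\mu^{\theta(1-\gamma)},\qquad \kappa p^2\asymp_\rho\mu^{4N\gamma},\qquad -\mu^{1-\delta}/2<\sigma<0.$$

*Proof* Let $X^*$ solve $(P)$. Then $-b^Ty=X^*\bullet S(y)$, so

$$F_\mu(y)\ge\mu\mathrm e^{\lambda/\mu}-\lambda\operatorname{tr}X^*,\qquad\text{where }\lambda=-\lambda_{\min}(S(y)). \tag{18}$$

Consequently $F_\mu(y)\le1$ implies (T5).

Take $a=\mu\ln\beta$, $p=\mu^\gamma$ and $q=1-\sqrt{1-p^2}$. Give the inner variables their reference values, and set $r_j=\Lambda_j$. By Lemma 2.1, this point belongs to $\mathcal T(\mu)$ and has $F_\mu\le1$. Newton's method with backtracking, started there with $\mu$ fixed, decreases $F_\mu$ and converges to $y(\mu)$ [3, Sect. 9.5]. By Proposition 2.2, its iterates remain in the closed set $\mathcal T(\mu)$. Hence $y(\mu)\in\mathcal T(\mu)$.

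At $y(\mu)$ we have $d=0$. Lemma 2.2(iii) and (iv) then force $\sigma>-\mu^{1-\delta}/2$ and $\phi>2\mu^\gamma$. Stationarity in $a$ gives $\beta-\mathrm e^{a/\mu}=\partial G_1/\partial a\asymp\tau$, so $\ln\beta-a/\mu\asymp_\rho\tau$.

Equations (12) reduce to $\kappa v_j=P_j$. The first gives $\kappa\asymp E_1/p^2=o(1)$, which forces $\sigma<0$. The second then gives $q=o(1)$ and $\kappa\asymp E_2/q$. Hence $\kappa p^2\asymp E_1\asymp E_2$, and the stated orders follow from the identity in (4).

Finally, at $y(\mu)$, (9) and (10) give $|\Delta_j|\le\mu^4$ and $|\partial\Lambda_j/\partial\zeta|\le\mu^2E_j/\zeta^*$ for inner $\zeta$. A displacement of length at most $\mu^3$ changes $S$, $\Delta_j$, $\sigma$ and $\phi$ by $O(\mu^3)$, and the relative coordinates by $O(\mu^2)$. It therefore preserves (T1)–(T5). □

**Theorem 2.1** *Let $\eta>0$, and choose $N=2^l\ge4$ with $6/(2N-3)\le\eta$. For every sufficiently small rational $\rho>0$ there is $\bar\mu>0$ such that program (5) has the following property. Let $\{y_k\}$ be generated by (1), with $\mu_0\le\bar\mu$ and $\|y_0-y(\mu_0)\|\le\mu_0^3$. If (2) holds with $\delta=1/(8N^2)$ at the iterations $0,\dots,k$, then*

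$$\mathrm{err}(y_k)\ge c\,(k+1)^{-2-\eta},$$

*and the distance from $y_k$ to the dual solution is at least $c\,(k+1)^{-\eta}$. The constant $c>0$ depends only on the program and on $\mu_0$.*

*Proof* By Proposition 2.3, $y_0\in\mathcal T(\mu_0)$. Suppose $y_i\in\mathcal T(\mu_i)$ with $i<k$. The point $y_{i+1}$ satisfies (T5) for $\mu_{i+1}$, and hence for $\mu_i$. By Proposition 2.2 it lies in $\mathcal T(\mu_i)$, and therefore in $\mathcal T(\mu_{i+1})$.

Thus $\phi_i\ge\mu_i^\gamma$ for all $i\le k$. Proposition 2.2 and (4) give

$$\phi_i-\phi_{i+1}\le4\mu_i^{1/2-\delta}\le\min\{4\phi_i^{2N-2},\ \phi_i/2\}.$$

By the mean value theorem, $\phi_{i+1}^{-(2N-3)}\le\phi_i^{-(2N-3)}+O(1)$. Summing, we obtain

$$\phi_k\ge c'(k+1)^{-1/(2N-3)},$$

with $c'>0$ depending only on $N$ and $\mu_0$. Since the dual solution is $0$ and $p\asymp\phi$, this proves the bound on the distance.

For any $y$, with $\varepsilon=\mathrm{err}(y)$, we have $a\le\varepsilon$ and $r_j\ge\Lambda_j-\varepsilon$. Hence

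$$\varepsilon\ge-b^Ty\ge\Lambda_2-(\beta+2)\varepsilon.$$

On $\mathcal T(\mu)$ we have $\Lambda_2\asymp E_2\asymp_\rho\phi^{4N}$. So $\mathrm{err}(y_k)\ge c(k+1)^{-4N/(2N-3)}$, and $4N/(2N-3)\le2+\eta$. □

**Remark 2.1** The usual implementations satisfy (2). Suppose that no step increases the current penalty function. Suppose also that the parameter is reduced by a bounded factor, and only at points where $F_\mu\le1$; this is a very loose stopping rule, since $\min F_\mu\to0$. Then (18) keeps the left side of (2) below a fixed power of $1/\mu_k$. So (2) holds at all iterations when $\mu_0$ is small enough.

## 3 Central paths and warm starts in the proximal point method

In this section we study the exact method (3), with $\lambda_k>0$ and $\sum_k\lambda_k^{-1}=\infty$. Constants may now depend on the program and on $\{\lambda_k\}$.

Iteration $k$ is carried out by minimizing the augmented Lagrangian

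$$L_k(y)=-b^Ty+\lambda_k\operatorname{tr}\exp(\ln X_k-S(y)/\lambda_k).$$

If $S_k$ is the value of $S(y)$ at the minimizer, then $\ln X_{k+1}=\ln X_k-S_k/\lambda_k$. An inner solver started at the previous minimizer begins with the matrix

$$\hat X_k=\exp(\ln X_k-S_{k-1}/\lambda_k),$$

which we call the *warm start*.

Put $t_k=\sum_{j<k}\lambda_j^{-1}$ and $\mu_k=1/t_k$. Summing the updates gives $\ln X_k=-t_kS(\bar y)$, where $\bar y$ is a weighted mean of the minimizers. The equation $\mathcal AX_k=b$ then says that $\bar y=y(\mu_k)$. Hence $X_k=X(\mu_k)$, as observed in [11] and [9, Theorem 3.3]. With $Z(t)=\ln X(1/t)=-tS(y(1/t))$, it follows that for $k\ge2$

$$\ln\hat X_k=Z(t_k)+\frac{t_{k+1}-t_k}{t_k-t_{k-1}}\big(Z(t_k)-Z(t_{k-1})\big). \tag{19}$$

Both central paths are analytic for $\mu>0$ and bounded as $\mu\to0$ [9, Theorem 2.2 and Propositions 2.1, 2.2]. Since eigenvalues are semialgebraic functions, $y(\mu)$ is definable in the real field with exponentiation. This structure is o-minimal by Wilkie's theorem [18]. In particular, definable functions of one variable are eventually monotone, and their derivatives are definable [8]. O-minimality was applied to central paths by Graña Drummond and Peterzil [10]. We need the following standard consequences.

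**Lemma 3.1** *Let $f$ be smooth and definable for large $t$.*

(i) *If $f$ is bounded, then $tf'(t)\to0$ and $t^2f''(t)\to0$.*

(ii) *If $f\asymp t^{-c}$ with $c>0$, then $-f'\asymp t^{-c-1}$ for large $t$.*

*Proof* The function $tf'$ has a limit in $[-\infty,\infty]$, and a nonzero limit would make $f$ unbounded. Applying this also to $tf'$ proves (i). Likewise $tf'/f$ has a limit, which equals $\lim\ln f/\ln t=-c$ by l'Hôpital's rule. □

**Theorem 3.1** *The following statements hold for the exact method (3).*

(i) *On every program satisfying A1 and A2, the choice $\lambda_k=1/(k+1)$ gives*

$$C\bullet X_k-\mathrm{opt}=O(k^{-2}),\qquad \|\ln\hat X_k-\ln X_{k+1}\|\to0.$$

*In particular, the warm starts are bounded.*

(ii) *On the program of Theorem 2.1, let $\{\lambda_k\}$ be any sequence as above such that $\|\hat X_k\|\le\exp(\mu_{k+1}^{-\delta})$ for all large $k$. Then there is $c>0$ such that, for all large $k$,*

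$$C\bullet X_k-\mathrm{opt}\ge c\,k^{-2-\eta}.$$

*Proof* In case (i), $t_k=k(k+1)/2$. The matrix $X_k$ minimizes $C\bullet X+\mu_kD(X,I)$ over the feasible set. Comparison with a solution $X^*$ of $(P)$ gives $C\bullet X_k-\mathrm{opt}\le D(X^*,I)/t_k$.

Lemma 3.1(i), applied to the entries of $S(y(1/t))$, gives $Z''(t)=o(1/t)$. By (19) and the remainder formula for linear extrapolation,

$$\|\ln\hat X_k-Z(t_{k+1})\|\le(t_{k+1}-t_{k-1})^2\max_{[t_{k-1},t_{k+1}]}\|Z''\|=O(k^2)\,o(k^{-2}).$$

Since $\{X_k\}$ is bounded, so is $\{\hat X_k\}$. This proves (i).

For (ii), let $k$ be large. We first exclude very large jumps of the parameter. The first, scalar, block of $Z(t)$ is $a/\mu>0$. By Proposition 2.3 and Lemma 3.1(ii), its derivative is at least $ct^{-4/3}$, because $\theta\le\frac13$. So (19) and the hypothesis give $c(t_{k+1}-t_k)t_k^{-4/3}\le t_{k+1}^\delta$. This implies

$$t_{k+1}\le t_k^2. \tag{20}$$

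Next we use the disc. Equation (19) can be rewritten as $\hat X_k=\exp(-S(\hat y)/\mu_{k+1})$, where

$$\hat y=y(\mu_k)+\omega\big(y(\mu_k)-y(\mu_{k-1})\big),\qquad \omega=\frac{\mu_k-\mu_{k+1}}{\mu_{k-1}-\mu_k}.$$

Let $\sigma_k$ and $p_k$ be the values of $\sigma$ and $p$ at $y(\mu_k)$. Using the hypothesis and expanding the quadratic function $\sigma$, we get

$$3\mu_{k+1}^{1-\delta}\ge\sigma(\hat y)\ge\sigma_k+\omega(\sigma_k-\sigma_{k-1})+\omega(1+\omega)(p_{k-1}-p_k)^2.$$

Along the path, $\sigma$ is negative, tends to zero and is eventually monotone. Hence $\sigma_k\ge\sigma_{k-1}$. Also $\sigma_k\ge-\mu_k^{1-\delta}$, so

$$\omega(1+\omega)(p_{k-1}-p_k)^2\le4\mu_k^{1-\delta}.$$

By Proposition 2.3 and Lemma 3.1(ii), $dp/d\mu\asymp\mu^{\gamma-1}$. Thus $p_{k-1}-p_k\ge c(\mu_{k-1}-\mu_k)\mu_{k-1}^{\gamma-1}$. With $\chi_k=1-\mu_{k+1}/\mu_k$, we also have

$$\omega(1+\omega)(\mu_{k-1}-\mu_k)^2=(\mu_k-\mu_{k+1})(\mu_{k-1}-\mu_{k+1})\ge\chi_k^2\mu_k\mu_{k-1}.$$

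Combining these inequalities gives

$$\chi_k^2=O(\mu_k^{-\delta}\mu_{k-1}^{1-2\gamma}).$$

By (20), $\mu_{k-1}\le\mu_k^{1/2}$, so $\chi_k\to0$. Then $\mu_{k-1}\le2\mu_k$ eventually, and the same estimate with (4) gives $\chi_k=O(\mu_k^{(2N-3)\gamma})$. The sequence $\mu_k^{-(2N-3)\gamma}$ therefore has bounded increments, and

$$\mu_k^\gamma\ge ck^{-1/(2N-3)}.$$

Finally, $\mathrm{opt}=0$, $C\succeq0$, and the last block of $C$ is $\operatorname{diag}(0,2)$. Keeping only that block, we find on the path

$$C\bullet X(\mu)\ge2\mathrm e^{-1/\mu}\Big(\cosh\frac{\|v\|}\mu-\frac{v_2}{\|v\|}\sinh\frac{\|v\|}\mu\Big)\ge\kappa(\|v\|-v_2)\ge\frac{\kappa p^2}2.$$

By Proposition 2.3, the right side has order $\mu^{4N\gamma}$. Hence $C\bullet X_k\ge ck^{-4N/(2N-3)}$, which proves (ii). □

## 4 Final remarks

Theorem 2.1 shows that no substitute for self-concordance can give a polynomial bound, on all programs satisfying A1 and A2, for the methods (1) subject to (2) and started near the path. Theorem 3.1 shows that $2$ is the exact worst-case exponent for the exact proximal method whose warm starts do not overflow.

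The lower bounds are asymptotic, and the threshold $\bar\mu$ produced by the proof is extremely small. We do not claim that the exponent in Theorem 2.1 is optimal, since Newton's method might be slower still on other programs. That theorem does not cover step lengths greater than one, added extrapolation steps, or regularized, trust-region and primal-dual directions.

Program (5) has no strictly complementary solution, because the last block of every primal solution vanishes. We do not know whether strict complementarity suffices for some method (1) to converge linearly. Nor do we know which other spectral penalty functions admit a fixed counterexample of this kind.

## Appendix

Here we prove Lemma 2.1. Each $M_j$ has an identically zero diagonal entry, with index $0$ in $M_1$ and index $N$ in $M_2$. Call this index distinguished. Put

$$W_1=\operatorname{diag}(E_1,w_1^*,\dots,w_l^*)^{1/2},\qquad W_2=\operatorname{diag}\big((\rho q)^i\big)_{0\le i\le N}.$$

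The distinguished entry of $W_j^2$ is $E_j$. Listing the distinguished index first, we have

$$W_j^{-1}M_jW_j^{-1}=\bar M_j(\xi)=\begin{pmatrix}0&f^T\\f&B\end{pmatrix},$$

where $\bar M_j$ is affine in $\xi$, with coefficients depending only on $N$ and the $\bar z_i$.

Where $B\succ0$, define $g_j=f^TB^{-1}f$. Let $u=(1,-B^{-1}f)$, and let $\dot M$ be a directional derivative of $\bar M_j$. The corresponding derivatives of $g_j$ are

$$g_j'=-u^T\dot Mu,\qquad g_j''=2\psi^TB^{-1}\psi, \tag{21}$$

where $\psi$ is $\dot Mu$ with its distinguished entry removed.

For $j=1$ we have $B(0)=I$ and

$$g_1=\sum_{i=1}^l2^{2-i}\frac{(1+\xi_{i-1})^2}{1+\xi_i}.$$

Its inner gradient vanishes at $0$. Its Hessian form there is $\sum_i2^{3-i}(h_{i-1}-h_i)^2$, which is positive definite when $h_0=h_l=0$.

For $j=2$, define nonzero numbers $u_0,\dots,u_N$ and the constants $\bar z_i$ by

$$u_0=\sqrt{N-\tfrac12},\qquad u_1=-\frac N{2u_0},\qquad u_{i+1}=-\frac{u_i^2}{2u_{i-1}},\qquad \bar z_i=\frac{N-i}{u_i^2}\qquad(1\le i\le N-1).$$

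Replace the distinguished diagonal entry of $\bar M_2(0)$ by $1/(2u_N^2)$, and multiply on both sides by $\operatorname{diag}(u_i)$. In the original indexing, the result has diagonal $(N-\frac12,N-1,N-2,\dots,1,\frac12)$. Its nonzero entries above the diagonal are $-N/2$ at $(0,1)$ and $-(N-i)/2$ at $(i-1,i+1)$. All row sums vanish, so it is the weighted Laplacian of a connected graph. Hence $B(0)\succ0$, and the vector $u$ in (21) has entries $u_i/u_N$.

The inner gradient of $g_2$ vanishes at $0$ because $u_i^2+2u_{i-1}u_{i+1}=0$. For an inner direction $\dot z$ and $0\le i\le N-2$, the entry $\psi_i$ equals $\dot z_{i+1}u_{i+2}/u_N$ plus terms in $\dot z_1,\dots,\dot z_i$. So $\psi=0$ implies $\dot z=0$, and the inner Hessian is positive definite.

Choose $Q_j$ so that $B$ and the inner Hessian are positive definite and $f\ne0$ on it, and put $c_j=g_j(0)$. The function $E_jg_j$ is the expression $f^TB^{-1}f$ formed from $M_j$ itself, so it does not depend on the reference point. For any positive outer values, the reference values are therefore a critical point in the inner variables, with value $c_jE_j$. By convexity this point is the minimizer. Since $E_1$ is a multiple of $a^{1+\theta}p^{-\theta}$ and $E_2$ of $q^{2N}$, statement (i) follows.

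Now assume (7). Let $\hat W$ be $W_j$ without its distinguished entry, and let $m_j$ be the least diagonal entry of $\hat W^2$. Then

$$m_1=\frac a{2\tau},\qquad m_2=(\rho q)^{2N-2}.$$

In both cases $E_j/m_j\le\rho^2$. By (4), $m_j\ge\mu^{1-c}$ for some $c>0$ depending only on $N$.

By the Schur complement formula, a negative number $-E_jg$ is an eigenvalue of $M_j$ if

$$g=f^T(B+gE_j\hat W^{-2})^{-1}f.$$

The implicit function theorem gives a positive solution that is smooth in $\xi\in Q_j$ and in the small matrix $E_j\hat W^{-2}=O(\rho^2)$. It equals $g_j$ when that matrix is zero. By interlacing, all other eigenvalues of $M_j$ are at least $\lambda_{\min}(\hat WB\hat W)\ge c'm_j$, with $c'>0$ depending only on $N$. So this solution is $\Lambda_j/E_j$, which proves the first estimate in (ii).

The other eigenvalues contribute to $\operatorname{tr}\mathrm e^{-M_j/\mu}$ the amount

$$R=\frac1{2\pi\mathrm i}\oint\mathrm e^{-\lambda/\mu}\operatorname{tr}(\lambda I-M_j)^{-1}\,d\lambda.$$

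Here the contour is a rectangle of bounded size in the half-plane $\operatorname{Re}\lambda\ge c'm_j/2$, at distance at least $c'm_j/2$ from the spectrum. Thus $R$ and its $\xi$-derivatives of order at most three are $O(m_j^{-4}\mathrm e^{-c'm_j/(2\mu)})$, which decays faster than every power of $\mu$. Since $\Lambda_j\ge0$ has bounded derivatives of these orders and

$$G_j-\Lambda_j=\mu\ln(1+R\,\mathrm e^{-\Lambda_j/\mu}),$$

the second estimate in (ii) follows. □
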